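# How many neurons survive birth-death dynamics?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neuron birth-death dynamics keeps the number $n$ of neurons fixed, but a clone never separates from its parent, so the number of *distinct* neurons can only fall. We determine how fast. For single hidden layer ReLU networks with weight decay and mini-batch rates, this number is of order $n/(1+s)$ after $s$ birth-death events per neuron. This is the law of a population under no selection at all. It holds under a mild condition on the data, at all times for the logistic loss, and as long as the loss stays bounded for the squared loss. With noisy labels, it implies that the network outperforms a single neuron only for a total time $O(n)$, and this order is attained. The cause is a conservation law that ties the number of copies of a neuron to its norm. For generic potentials on a compact parameter space, we show that even exact, self-quenching rates cannot keep more than two particles apart forever.

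## 1 Introduction

Rotskoff, Jelassi, Bruna and Vanden-Eijnden [RJBV19] proposed to speed up training by killing the neurons whose potential is above average and cloning those whose potential is below it. As $n\to\infty$ the process follows a PDE along which the energy decreases. For finite $n$ they derived a law of large numbers and a central limit theorem, and observed that the noise switches itself off at a minimizer, a property they called self-quenching. They left open whether a different regime appears on timescales that diverge with $n$.

The fixed population size hides a loss. A clone has the same position as its parent and receives the same gradients, so the two act as one neuron from then on. The true width of the network is the number of initial neurons that still have descendants. We ask how many there are.

One might expect selection to protect the useful ones. When a needed neuron becomes rare, its potential drops and it is cloned. A restoring force of this kind normally holds for a time exponential in $n$. We show that for ReLU networks it changes the number of survivors by at most a constant factor.

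Our results are the following.

**A sharp law for the width ---** In Section 3 we find one martingale for each initial neuron. In Section 4.1 we use these martingales to bound the number of survivors above and below by multiples of $n/(1+s)$, where $s$ counts events per neuron. We do not assume convergence, non-degeneracy of a minimizer, or boundedness of the weights during training.

**The lifetime of a network ---** In Section 4.2 we deduce that, with noisy labels, all neurons eventually compute the same function. The advantage of the network over the best network of width $m$, integrated over time, is $O(n/m)$. The regime left open in [RJBV19] therefore exists, and it is reached by times of order $n$.

**Exact rates ---** In Section 5 we treat general potentials on a closed manifold. There the energy does stay low for an exponentially long time. Nevertheless, for a generic potential whose minimizers need three or more atoms, the particle system almost surely fails to converge to a minimizer, for every $n$.

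## 2 Related Works

The closest work is [RJBV19], whose limit theorems take $n\to\infty$ at fixed time. Later guarantees concern schemes that do not have this loss of diversity. Chizat [Chi22] proves convergence for particles carrying deterministic weights. Lazić, Liu and Majka [LLM26] prove propagation of chaos for weighted particles on finite horizons. De Castro, Gadat and Marteau [DGM26] obtain global convergence by creating particles at new locations. Uniform-in-time bounds for shallow networks without birth-death appear in [GB26]. We know of no earlier estimate of the number of survivors for the cloning process itself.

The law $n/s$ is classical for neutral populations [Kin82]. For resampling algorithms, [JMR15] bounds the time to the most recent common ancestor by $O(n\log n)$, and [KJJS20, BJJK21] prove convergence of sample genealogies to Kingman's coalescent. Their hypotheses, such as bounded potentials, mixing mutation kernels or uniform assignment of parents, do not cover our setting. Here there is no mutation, and fitness is unbounded, inherited and dependent on the whole population.

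That a manifold of equilibria can make competition effectively neutral is a known idea in population genetics [PQ07]; see [Kat91] for the underlying limit theorem. Our argument is related in spirit, but it applies far from equilibrium and to $n$ types at once. Our conservation law comes from Euler's identity, as do the balancedness law of [DHL18] and the identification of squared norm with mass in [Chi22].

SGD alone can also simplify a network [CKYG23, LJM26]. The effect studied here is different, since our particles move by exact gradient flow and without birth-death their energy would never increase.

## 3 Birth-death Dynamics and its Lineages

### 3.1 The particle process

Let $(x,y)$ be a data point. Brackets $\langle\cdot\rangle$ and norms $\|\cdot\|_p$ refer to the data distribution, while $\mathbb E$ and $\mathbb P$ refer to the birth-death process. We assume $\langle|x|^2+y^2\rangle<\infty$. For $\theta=(w,u)\in\mathbb R\times\mathbb R^d$ set
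$$\varphi(x,\theta)=w\,(u\cdot x)_+,\qquad \psi(\theta)=\tfrac14|\theta|^2,\qquad f_\mu=\int\varphi(\cdot,\theta)\,\mu(d\theta).$$
The loss is either $\ell(z,y)=\frac12(z-y)^2$ or, for $y\in\{0,1\}$, the logistic loss $\ell(z,y)=\log(1+e^z)-yz$. A bar denotes an average against $\mu$. The risk and the energy are
$$\mathcal R(f)=\langle\ell(f(x),y)\rangle,\qquad \mathcal E[\mu]=\mathcal R(f_\mu)+\lambda\bar\psi,$$
with weight decay $\lambda>0$. Remark 4.5 treats $\lambda=0$.

Write $\ell'=\partial_z\ell(f_\mu(x),y)$. The single-sample potential, the potential and the centered potential are
$$v(\theta)=\ell'\,\varphi(x,\theta)+\lambda\psi(\theta),\qquad V=\langle v\rangle,\qquad \tilde V=V-\bar V.$$
For $\alpha>0$, the birth-death PDE is
$$\partial_t\mu_t=\nabla\cdot(\mu_t\nabla V)-\alpha\tilde V\mu_t. \tag{1}$$

For networks, Algorithm 1 of [RJBV19] replaces $\tilde V$ by $\tilde V_P$, the average of $v-\bar v$ over a batch of $P$ independent samples. With a fresh batch at each step, its killing and cloning probabilities per unit time are, to first order in the step size,
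$$q^+(\theta)=\alpha\langle(\tilde V_P(\theta))_+\rangle,\qquad q^-(\theta)=\alpha\langle(\tilde V_P(\theta))_-\rangle .$$
Thus $q^+-q^-=\alpha\tilde V$. We put $q=q^++q^-$.

We study the continuous-time process with these rates. A killed particle is replaced by a copy of a uniformly chosen particle, and a clone replaces a uniformly chosen particle. Between events, $\dot\theta=-\nabla V(\theta)$. At the kink, the derivative of the ReLU may be given any measurable value in $[0,1]$. Our results hold for every adapted solution in which copies of a neuron move together.

A *lineage* consists of the descendants of one of the distinct initial positions. Lineage $a$ has position $\theta_a$, size $N_a$ and mass $p_a=N_a/n$, so the empirical measure is $\mu_t=\sum_ap_a\delta_{\theta_a}$. We write $f_t=f_{\mu_t}$, $V_a=V(\theta_a)$, and so on. One particle passes from lineage $a$ to lineage $b$ at rate
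$$n\,p_ap_b\,(q_a^++q_b^-). \tag{2}$$

The *width* $W(t)$ is the number of living lineages. The network $f_t$ is a sum of $W(t)$ neurons. Events, including those with $a=b$, occur at total rate $nr$, where
$$r=\sum_ap_aq_a,\qquad\text{and we set}\qquad S(t)=\int_0^t r\,dt'.$$
We call $S$ the *turnover*. It is the compensator of the number of events per neuron. Note that $r=0$ when $W=1$.

Fix $B\ge1$ with $\bar\psi(0)\le B$, and let
$$\tau_B=\inf\{t:\|\ell'\|_2>B\}.$$
For the logistic loss, $\tau_B=\infty$. For the squared loss, $\tau_B$ is the first time the risk exceeds $B^2/2$. Before $\tau_B$ we have $|\nabla V(\theta)|\le C|\theta|$, so positions and rates are bounded on bounded time intervals.

### 3.2 A conservation law

**Proposition 3.1.** *For each lineage $a$, the process*
$$p_a(t)\exp\Big(-\alpha\psi_a(t)-\alpha\int_0^t\bar V\,dt'\Big), \tag{3}$$
*stopped at $\tau_B$, is a martingale.*

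*Proof:* The potential is positively 2-homogeneous in $\theta$, so Euler's identity gives
$$\dot\psi_a=-\tfrac12\theta_a\cdot\nabla V(\theta_a)=-V_a .$$
Between events, (3) therefore has logarithmic derivative $\alpha\tilde V_a$. By (2), the jumps of $p_a$ have mean rate
$$p_a\sum_bp_b(q_b^++q_a^--q_a^+-q_b^-)=-\alpha\tilde V_ap_a.$$
The two contributions cancel. $\square$

For the PDE (1), the same computation shows that the mass carried by a characteristic is multiplied by $e^{\alpha(\psi(t)-\psi(0))}$, up to a common normalization. Selection and transport can thus change $p_a$ and $\psi_a$, but together they cannot change the ratios of the numbers $p_ae^{-\alpha\psi_a}$. Only noise moves these ratios, and nothing moves them back.

## 4 Width and Lifetime of ReLU Networks

We need the batches to be noisy in a weak sense.

**Assumption 4.1.** There is $\eta>0$ such that at least one of the following holds.

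- **(a)** The labels are noisy: $\inf_{b\in\mathbb R}\langle\,|y-b|\mid x\,\rangle\ge\eta$ for almost every $x$.
- **(b)** No neuron is always active: $\langle\mathbf 1_{u\cdot x\le0}\rangle\ge\eta$ for every $u$.

Condition (b) allows noiseless labels. It holds for symmetric inputs and for every centered finite data set.

Below, the positive constants $c,C,n_0$ depend only on $\alpha,\lambda,P,B,\eta,\|x\|_2$ and $\mathcal R(0)$. We always take $n\ge n_0$.

### 4.1 The number of survivors

Let $T_m=\inf\{t:W(t)\le m\}$ and $t_s=\inf\{t:S(t)>s\}$.

**Theorem 4.2 (Width Law).** *Under Assumption 4.1 there is a stopping time $\tau\le\tau_B$, with $\mathbb P(\tau\ne\tau_B)\le Ce^{-cn}$, such that for all integers $1\le m\le n$ and all $s\ge0$,*
$$\mathbb E\,S(T_m\wedge\tau)\le\frac{Cn}{m},\qquad \mathbb E\big[W(t_s)\,\mathbf 1_{t_s<\tau}\big]\le\frac{Cn}{1+s}. \tag{4}$$
*If the $n$ initial neurons are distinct, then for all $s,t\ge0$,*
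$$\mathbb E\,\frac1{W(t_s\wedge\tau)}\le\frac{C(1+s)}n,\qquad \mathbb E\,\frac1{W(t\wedge\tau)}\le\frac{C(1+t)}n. \tag{5}$$

The proof is in Appendix B. By Markov's inequality, outside an event of probability $C\varepsilon$, if the turnover passes $s$ before $\tau$ then the width at that moment lies between $\varepsilon n/(1+s)$ and $\varepsilon^{-1}n/(1+s)$. Taking $m=1$ shows that the whole run up to $\tau$ contains $O(n^2)$ events in expectation.

The upper bound is the harder one. A lineage need not die when its martingale (3) becomes small, because it can make up for lost copies by increasing its norm. However, a larger norm also makes its own clock run faster. The proof uses a bounded concave function of (3) to show that this escape takes only a limited amount of turnover.

### 4.2 The lifetime of the network

Let $\mathcal R_m$ be the infimum of the risk over networks with $m$ neurons. We measure the diversity of the neurons by
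$$\Delta(t)=\sum_ap_a\|\varphi_a-f_t\|_1 .$$

**Theorem 4.3 (Linear Lifetime).** *Under Assumption 4.1(a), with $\tau$ as above and $1\le m\le n$,*
$$\mathbb E\int_0^\tau\Delta(t)\,\mathbf 1_{W(t)>m}\,dt\le\frac{Cn}m. \tag{6}$$
*Almost surely on $\{\tau=\infty\}$, only finitely many events occur and $\Delta(t)\to0$. For the logistic loss,*
$$\mathbb E\int_0^\tau\big(\mathcal R_m-\mathcal R(f_t)\big)_+\,dt\le\frac{Cn}m. \tag{7}$$
*The bound (7) also holds for the squared loss if $|x|$ and $|\langle y\mid x\rangle|$ are bounded, with $C$ depending on these bounds.*

In particular, for the logistic loss with noisy labels,
$$\liminf_{t\to\infty}\mathcal R(f_t)\ge\mathcal R_1\qquad\text{with probability at least }1-Ce^{-cn},$$
however good the initial network is. The next result shows that the timescale $n$ cannot be improved.

**Proposition 4.4.** *Suppose that Assumption 4.1 holds, that every atom of $\mu_0$ has mass at least $1/B$, and that $B^2>2\mathcal E[\mu_0]+2$. Then for $0<\varepsilon\le1$,*
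$$\mathbb P\Big(\tau>t\ \text{ and }\ \sup_{t'\le t}\mathcal E[\mu_{t'}]\le\mathcal E[\mu_0]+\varepsilon\Big)\ge1-\frac{Ct}{n\varepsilon^2}-Ce^{-cn}.$$

Take any fixed finite network with $\mathcal E[\mu_0]<\mathcal R_1$ and replicate its neurons. The left side of (7) with $m=1$ is then of order exactly $n$. Such a network exists whenever some finite network beats the best single neuron and $\lambda$ is small. From the same initial condition, the PDE (1) keeps the risk at most $\mathcal E[\mu_0]$ forever.

**Remark 4.5 (No weight decay).** Theorems 4.2 and 4.3 also hold for $\lambda=0$ with $\tau=\tau_B\wedge\inf\{t:\bar\psi>B\}$, except for the bound on $\mathbb P(\tau\neq\tau_B)$. For this we assume 4.1(a), $\langle(u\cdot x)_+\rangle\ge\eta|u|$ for all $u$, and $\max_a|\theta_a(0)|^2\le B$.

These three statements are proven in Appendix C.

## 5 Exact Rates and General Potentials

We now turn to the general setting of [RJBV19]. Let $D$ be a closed smooth Riemannian manifold, let $F$ and the symmetric kernel $K$ be smooth, and set
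$$\mathcal E[\mu]=\int F\,d\mu+\tfrac12\iint K\,d\mu\,d\mu,\qquad V=F+\int K(\cdot,\theta')\,\mu(d\theta').$$
Call $\mu$ *stationary* if $\nabla V=0$ and $\tilde V=0$ on its support. On a compact space the usual restoring force does work. The following estimate is of a standard type [BW03], and we include it for comparison with Theorem 4.3.

**Proposition 5.1.** *Let the rates $q^\pm$ be uniformly bounded, with $q^+-q^-=\alpha\tilde V$. Suppose that $e_1<e_2$ and that no stationary measure has energy in $[e_1,e_2]$. If $\mathcal E[\mu_0]\le e_1$ and $n$ is large, the energy reaches $e_2$ by time $t$ with probability at most $Cte^{-cn}$, where $c,C$ do not depend on $n$ or $t$.*

With the exact rates $q^\pm=\alpha\tilde V_\pm$, self-quenching suggests that the protection might last forever. Generically it does not.

**Theorem 5.2 (At Most Two Survivors).** *Fix $K$. There is a residual set of $F\in C^\infty(D)$ for which the following holds, with exact rates, for every $n$, every $\alpha>0$ and every initial configuration. Almost surely, either $W(t)\le2$ for all large $t$, or $\liminf_{t\to\infty}\operatorname{diam}\operatorname{supp}\mu_t=0$. In particular,*
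$$\limsup_{t\to\infty}\mathcal E[\mu_t]\ge\min\{\mathcal E[\mu]:|\operatorname{supp}\mu|\le2\}.$$

Both results are proven in Appendix D. The reason for Theorem 5.2 is simple. Rational masses generically cannot equalize the potential, and among three lineages two lie on the same side of $\bar V$. These two exchange particles in both directions. With only two lineages, particles pass only from the higher potential to the lower, and the argument stops.

## 6 Conclusions

At finite width, cloning uses up the neurons the network started with. For ReLU networks it does so at the neutral rate, and with noisy labels the useful life of the network is at most linear in $n$. This is consistent with the limit theorems of [RJBV19], which concern fixed times.

Proposition 3.1 also indicates a remedy. Giving neuron $a$ a weight proportional to $p_a(0)e^{\alpha(\psi_a(t)-\psi_a(0))}$ solves (1) exactly and kills no neuron.

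Our results have limits. The constants are large when $\alpha B$ or $\alpha/\lambda$ is large, and we have not tracked their dependence on the batch size. For the squared loss we do not rule out $\tau_B<\infty$. Finite step sizes, a decreasing $\alpha$, perturbed clones and reinjection are not covered.

## Appendix A: Estimates on the Rates

Sums run over living lineages, and $\mathbb E_\sigma$ denotes conditional expectation at a stopping time $\sigma$. For a process $Y$, we write $\delta Y$ for its jump at an event and
$$\mathcal LY=\dot Y+\sum_{\text{events}}\text{rate}\cdot\delta Y$$
for its drift. Dynkin's formula is always applied on bounded time intervals, where all quantities are bounded, and then extended by monotone convergence or Fatou's lemma.

Define
$$Z=\sum_ap_ae^{-\alpha\psi_a},\qquad \zeta=\tfrac12e^{-\alpha\max(B,\,2\mathcal R(0)/\lambda)},\qquad \tau=\tau_B\wedge\inf\{t:Z<\zeta\}.$$
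By Jensen's inequality $Z\ge e^{-\alpha\bar\psi}$, so $Z(0)\ge2\zeta$. All pointwise estimates in Appendices A to C are for $t<\tau$.

We use two elementary facts. First, if $U_1,\dots,U_P$ are independent copies of an integrable variable $U$, then
$$\Big\langle\Big|\frac1P\sum_iU_i\Big|\Big\rangle\ge\frac{\langle|U|\rangle}{2P}. \tag{8}$$
Indeed, conditioning on $U_1$ gives $\langle|\sum U_i|\rangle\ge\langle|U|\rangle-(P-1)|\langle U\rangle|$, and $(P-1)|\langle U\rangle|\le\langle|\sum U_i|\rangle$.

Second, for both losses $\ell'+y$ is a function of $x$. Under Assumption 4.1(a), conditioning on $x$ therefore gives
$$\langle|\ell'\chi(x)+b|\rangle\ge\eta\|\chi\|_1\qquad\text{for every function }\chi\text{ and constant }b. \tag{9}$$

**Lemma A.1.** *There are constants $0<c_1\le C_1$ such that*
$$c_1\psi(\theta)\le\langle|v(\theta)|\rangle\le C_1\psi(\theta),\qquad r\le2\alpha C_1\bar\psi,\qquad \bar V\ge\lambda\bar\psi-\mathcal R(0).$$

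*Proof:* Since $|\varphi|\le2\psi|x|$, we may take $C_1=2B\|x\|_2+\lambda$. Then $q_a\le\alpha C_1(\psi_a+\bar\psi)$, which bounds $r$. Convexity and nonnegativity of the loss give $\ell'f\ge-\ell(0,y)$, which bounds $\bar V$.

Under 4.1(b), $v=\lambda\psi$ with probability at least $\eta$, so $c_1=\eta\lambda$ works. Under 4.1(a), (9) gives $\langle|v|\rangle\ge\eta\|\varphi\|_1$. Also $|\ell'|\le2B$ with probability at least $3/4$, so $\langle|v|\rangle\ge\frac34\lambda\psi-2B\|\varphi\|_1$. Together these give $(1+2B/\eta)\langle|v|\rangle\ge\frac34\lambda\psi$. $\square$

By (2), the size $N_a$ jumps at total rate $N_aA_a$, where
$$A_a=\sum_{b\ne a}p_b(q_a+q_b).$$

**Lemma A.2.** *Every living lineage has $A_a\ge r/2$. There is a constant $L\ge1$ such that $A_a\ge c\psi_a$ whenever $\psi_a>L$, and*
$$\sum_{\psi_a>L}p_a\psi_a\le Cr. \tag{10}$$

*Proof:* For every batch, $\sum_bp_b\tilde V_P(\theta_b)=0$. Hence $p_aq_a\le\sum_{b\ne a}p_bq_b$, and so $r\le2A_a$.

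Put $L_0=\alpha^{-1}\log(2/\zeta)$. Since $Z\ge\zeta$,
$$\sum_{\psi_b\le L_0}p_b\ge\zeta/2. \tag{11}$$
Let $L=\max(1,2C_1L_0/c_1)$. If $\psi_a>L$ and $\psi_b\le L_0$, then (8) and Lemma A.1 give
$$q_a+q_b\ge\frac{\alpha}{2P}\langle|v_a-v_b|\rangle\ge\frac{\alpha c_1}{4P}\psi_a .$$
Summing over $b$ with (11) yields $A_a\ge c\psi_a$. Finally $\sum_ap_aA_a\le2r$, which gives (10). $\square$

We have no pointwise bound on $\bar\psi$ or on $r$. The next lemma replaces such a bound.

**Lemma A.3.** *There is a constant $r_*>0$ such that, for all stopping times $\sigma\le\sigma'\le\tau$,*
$$\mathbb E_\sigma\int_\sigma^{\sigma'}r\,dt\le C+C\,\mathbb E_\sigma\int_\sigma^{\sigma'}r\,\mathbf 1_{r\le r_*}\,dt. \tag{12}$$
*Whenever $r\le r_*$, we have $\bar\psi\le C$, and $A_a\ge c\,r(1+\psi_a)$ for all living $a$.*

*Proof:* Let $Z_L=\sum_ap_a\min(1,e^{\alpha(L-\psi_a)})$. It always lies in $[0,1]$, and $Z_L\ge Z\ge\zeta$ before $\tau$. The computation in Proposition 3.1 gives, for almost every $t$,
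$$\mathcal LZ_L=-\alpha\sum_{\psi_a\le L}p_a\tilde V_a+\alpha\bar V\sum_{\psi_a>L}p_ae^{\alpha(L-\psi_a)}=\alpha\bar VZ_L-\alpha\sum_{\psi_a\le L}p_aV_a .$$
In the first expression, use $\alpha|\tilde V_a|\le q_a$, $\bar V\ge-\mathcal R(0)$ and (10). This gives $\mathcal LZ_L\ge-Cr$. In the second, use Lemma A.1. This gives
$$\mathcal LZ_L\ge\alpha\big(\lambda\zeta\bar\psi-\mathcal R(0)-C_1L\big)\ge cr-C .$$
For large $r_*$ the two bounds combine into $\mathcal LZ_L\ge cr-Cr\mathbf 1_{r\le r_*}$. Dynkin's formula now gives (12). The last assertions follow from Lemma A.2. $\square$

We also need a standard exponential drift estimate, in the style of [Haj82]. Let $\Psi(z)=e^z-1-z$ for $z\ge0$, and $\Psi(z)=0$ for $z<0$.

**Lemma A.4.** *Let $Y$ be bounded, with $Y(0)\le0$. Suppose that up to a stopping time $\sigma$ its jumps have size at most $1/n$ and total rate at most $n\rho(t)$, and that $\mathcal LY\le-\gamma\rho$ whenever $Y>0$, for a constant $\gamma>0$. Then, with $\kappa=\frac12\min(1,\gamma)$,*
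$$\mathbb E\,\Psi\big(\kappa nY(t\wedge\sigma)\big)\le n\,\mathbb E\int_0^{t\wedge\sigma}\rho\,dt' .$$

*Proof:* We have $\Psi''(z')\le e(1+\Psi'(z))$ for $|z'-z|\le1$, and $\Psi'=0$ on $(-\infty,0]$. Taylor's formula gives
$$\mathcal L\Psi(\kappa nY)\le-\kappa\gamma n\rho\,\Psi'+\tfrac e2\kappa^2n\rho\,(1+\Psi')\le n\rho.\qquad\square$$

## Appendix B: Proof of Theorem 4.2

### B.1 Martingales and shares

Define the *share* of lineage $a$ by $\pi_a=p_ae^{-\alpha\psi_a}/Z$. Given a stopping time $\sigma$, set for $t\ge\sigma$, on the event $\sigma<\tau$,
$$M_a(t)=\frac{p_ae^{-\alpha\psi_a}}{Z(\sigma)}\exp\Big(-\alpha\int_\sigma^t\bar V\,dt'\Big),\qquad M=\sum_aM_a .$$
Stopped at $\tau$, these are martingales by Proposition 3.1. They satisfy $M(\sigma)=1$ and $M_a=M\pi_a$. The jumps of $M_a$ are $\pm M_a/N_a$, and $M_a/N_a\le M/(\zeta n)$. An event increases one $M_a$ and decreases another, so $|\delta M|\le M/(\zeta n)$.

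Say that $M$ *exits* when it leaves $(\frac12,2)$. Let $\sigma'\in[\sigma,\tau]$ be a stopping time no later than the exit time. Before $\sigma'$, the predictable quadratic variation of $M$ grows at rate at most $4r/(\zeta^2n)$. Chebyshev's inequality gives
$$\mathbb P_\sigma(M\text{ exits at }\sigma')\le\frac{16}{\zeta^2n}\,\mathbb E_\sigma\int_\sigma^{\sigma'}r\,dt. \tag{13}$$

At an event, put $\epsilon=\delta M/M$. Then
$$(1+\epsilon)\,\delta\pi_a=(\delta M_a-\pi_a\delta M)/M .$$
Since $\mathcal LM_a=0$, between events we have $\dot\pi=-\sum\text{rate}\cdot(1+\epsilon)\delta\pi$. For a smooth function $G$ it follows that
$$\mathcal LG(\pi)=\sum_{\text{events}}\text{rate}\cdot\big[G(\pi+\delta\pi)-G(\pi)-(1+\epsilon)\nabla G(\pi)\cdot\delta\pi\big]. \tag{14}$$
For $\zeta n\ge2$ the jumps satisfy
$$|\epsilon|\le\frac1{\zeta n},\qquad\sum_a|\delta\pi_a|\le\frac6{\zeta n}. \tag{15}$$
If the event exchanges a particle between $a$ and $b\ne a$, then
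$$|\delta M_a-\pi_a\delta M|=(1-\pi_a)M_a/N_a+\pi_aM_b/N_b,$$
and hence
$$|\delta\pi_a|\ge\frac{2\pi_a(1-\pi_a)}{3N_a}. \tag{16}$$

### B.2 The lower bound on the width

Let $Q=\sum_a\pi_a^2$, so that $Q\ge1/W$. If the initial neurons are distinct, then $Q(0)\le\max_a\pi_a(0)\le1/(\zeta n)$. By (14) and (15), $\mathcal LQ\le48r/(\zeta^2n)$. Thus every stopping time $\sigma\le\tau$ satisfies
$$\mathbb E\,\frac1{W(\sigma)}\le\frac{C\,(1+\mathbb ES(\sigma))}n .$$
We have $S(t_s\wedge\tau)\le s$, and (12) gives $\mathbb ES(t\wedge\tau)\le C(1+t)$. This proves (5).

### B.3 A bounded concave function

For $z>0$ define
$$h(z)=\frac1{(2+|\log z|)^2},\qquad g(z)=\int_0^\infty\min(z,\xi)\,\frac{h(\xi)}{\xi^2}\,d\xi,$$
and set $g(0)=0$. Then $g$ is continuous, increasing and concave, with
$$0\le g\le\int_0^\infty \frac{h(\xi)}{\xi}\,d\xi=1,\qquad g''(z)=-\frac{h(z)}{z^2}.$$

**Lemma B.1.** *Let $\sigma,\sigma'$ be as in (13), let $m\ge1$, and put*
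$$H_a=p_a\big(1+\psi_a+\log^2(mp_a)\big).$$
*For every lineage $a$ alive at time $\sigma$,*
$$\mathbb E_\sigma\int_\sigma^{\sigma'}\mathbf 1_{N_a\ge1}\,\mathbf 1_{r\le r_*}\,\frac{r}{H_a}\,dt\le Cn\,g\big(m\pi_a(\sigma)\big).$$

*Proof:* On $[z/2,3z/2]$ we have $-g''\ge h(z)/(5z^2)$. By concavity, the gap between $g$ and its tangent at $z$ increases with the distance from $z$. Evaluating the gap at distance $z/(2N)$ gives, for every $N\ge1$,
$$g(z\pm z/N)-g(z)\mp g'(z)z/N\le-\frac{h(z)}{40N^2}.$$
The martingale $M_a$ jumps at rate $N_aA_a$. While $a$ is alive, we therefore have
$$\mathcal Lg(mM_a)\le-\frac{A_a}{40N_a}\,h(mM_a).$$

Before $\sigma'$, the identity $M_a=Mp_ae^{-\alpha\psi_a}/Z$ gives
$$|\log(mM_a)|\le|\log(mp_a)|+\alpha\psi_a+\log(2/\zeta).$$
When $r\le r_*$, Lemma A.3 then yields
$$\frac{A_a}{N_a}h(mM_a)\ge\frac{c\,r\,(1+\psi_a)}{np_a\,(1+\psi_a+|\log(mp_a)|)^2}\ge\frac{c\,r}{2nH_a}.$$
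Dynkin's formula and $g\ge0$ complete the proof. $\square$

### B.4 Halving a large number of lineages

**Lemma B.2.** *There is a constant $m_0$ such that, for $m_0\le m\le n$ and any stopping time $\sigma$ with $m<W(\sigma)\le2m$ and $\sigma<\tau$,*
$$\mathbb E_\sigma\int_\sigma^{T_m\wedge\tau}r\,dt\le Cn/m.$$

*Proof:* Let $\sigma'$ be the first of $T_m$, $\tau$ and the exit time of $M$. At a time before $\sigma'$, let $I$ be the set of living lineages with $p_a\le2/m$. Fewer than $m/2$ lineages have larger mass, so $m/2\le|I|\le2m$.

Since $z\log^2z\le1$ on $(0,2]$, we have $\sum_{a\in I}H_a\le3+\bar\psi$. When $r\le r_*$ this is at most $C$, and the Cauchy–Schwarz inequality gives $\sum_{a\in I}1/H_a\ge cm^2$.

Now sum Lemma B.1 over the at most $2m$ lineages alive at $\sigma$, using $g\le1$. We obtain
$$cm^2\,\mathbb E_\sigma\int_\sigma^{\sigma'}r\,\mathbf 1_{r\le r_*}\,dt\le Cnm .$$
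By (12), $\mathbb E_\sigma\int_\sigma^{\sigma'}r\,dt\le Cn/m$. By (13), $M$ exits at $\sigma'$ with probability at most $C/m$, which is at most $\frac12$ for $m\ge m_0$.

If $M$ exits before $T_m\wedge\tau$, we start a new attempt at $\sigma'$, with the martingales normalized at that time. The expected number of attempts is at most two. $\square$

### B.5 The last lineages

**Lemma B.3.** *From any stopping time $\sigma<\tau$ with $W(\sigma)\ge2$, the conditional expected turnover until the next extinction or $\tau$ is at most $Cn$.*

*Proof:* Fix a small $\varepsilon\in(0,\frac12)$, to be chosen below. An attempt has two phases, and it is stopped at once by an extinction or by $\tau$.

*First phase.* Choose a living lineage $a$ and wait until $\pi_a\notin(\varepsilon,1-\varepsilon)$. Until then, by (16), each jump of $N_a$ changes $\pi_a$ by at least $\varepsilon/(3N_a)$.

Apply (14) to $G=e^{\beta\pi_a}$, and use $e^z-1-z\ge z^2/3$ for $|z|\le1$. For $n\ge6\beta/\zeta$, (15) and Lemma A.2 give
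$$\mathcal LG\ge G\Big(\frac{\beta^2\varepsilon^2A_a}{27N_a}-\frac{6\beta r}{\zeta^2n}\Big)\ge\frac{Gr}n\Big(\frac{\beta^2\varepsilon^2}{54}-\frac{6\beta}{\zeta^2}\Big)\ge\frac rn,$$
once $\beta=\beta(\varepsilon,\zeta)$ is large enough. The expected turnover of this phase is therefore at most $e^\beta n$. If the phase ends and the attempt has not been stopped, some living lineage $b$ has $\pi_b\le\varepsilon$.

*Second phase.* Normalize the martingales at this time and wait until $M$ exits. Apply Lemma B.1 to $b$ with $m=1$. When $r\le r_*$ we have $H_b\le2+\bar\psi\le C$. Together with (12), this bounds the expected turnover of the phase by $C+Cn\,g(\varepsilon)$, with $C$ independent of $\varepsilon$.

By (13), the phase ends with an exit with probability at most $C/n+Cg(\varepsilon)$. Since $g(0+)=0$, we can choose first $\varepsilon$ and then $n_0$ so that this is at most $\frac12$. Only an exit leads to a new attempt, so the expected number of attempts is again at most two. $\square$

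### B.6 End of the proof

Suppose first that $m\ge m_0$. Apply Lemma B.2 at those of the scales $m,2m,4m,\dots$ that are below $n$, and sum the geometric series. If $m<m_0$, do this down to width $m_0$, and then apply Lemma B.3 at most $m_0$ times. In both cases, every stopping time $\sigma\le T_m\wedge\tau$ satisfies
$$\mathbb E_\sigma\int_\sigma^{T_m\wedge\tau}r\,dt\le\Lambda:=Cn/m .$$
Taking $\sigma=0$ gives the first bound in (4).

Apply Markov's inequality successively at the times $t_{2\Lambda i}$, $i=0,1,\dots$. This gives
$$\mathbb P\big(S(T_m\wedge\tau)>s\big)\le2e^{-cms/n}.$$
If $t_s<\tau$, then $W(t_s)\ge2$, because $S$ is constant after $T_1$. If moreover $W(t_s)>m$, then $S(T_m\wedge\tau)>s$. Hence, for $s>0$,
$$\mathbb E\big[W(t_s)\mathbf 1_{t_s<\tau}\big]\le2\sum_{m\ge1}2e^{-cms/n}\le\frac{Cn}s .$$
Since also $W\le n$, the second bound in (4) follows.

It remains to compare $\tau$ with $\tau_B$. We have $\mathcal LZ=\alpha\bar VZ$ and $|\delta Z|\le1/n$. If $\zeta\le Z<2\zeta$, Jensen's inequality gives $\bar\psi\ge2\mathcal R(0)/\lambda$. Lemma A.1 then gives $\bar V\ge\lambda\bar\psi/2\ge cr$.

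Lemma A.4 therefore applies to $Y=2\zeta-Z$ with $\rho=r$. On $\{\tau<\tau_B\}$ we have $Y(\tau)\ge\zeta$, so
$$\Psi(\kappa\zeta n)\,\mathbb P(\tau<\tau_B)\le n\,\mathbb ES(\tau)=n\,\mathbb ES(T_1\wedge\tau)\le Cn^2 .$$
Thus $\mathbb P(\tau\ne\tau_B)\le Ce^{-cn}$. $\square$

## Appendix C: Proofs for Section 4.2

### C.1 Proof of Theorem 4.3

We have $v_a-\bar v=\ell'(\varphi_a-f_t)+\lambda(\psi_a-\bar\psi)$. By (8) and (9),
$$r\ge\frac{\alpha\eta}{2P}\,\Delta .$$
Hence (6) follows from (4).

The expected number of events before $\tau$ is $n\,\mathbb ES(\tau)<\infty$. On $\{\tau=\infty\}$ the masses are therefore eventually constant. From then on,
$$d\bar\psi/dt=-\bar V\le\mathcal R(0)-\lambda\bar\psi,$$
so positions and velocities stay bounded and $\Delta$ is Lipschitz in time. It is also integrable, by (6) with $m=1$. Thus $\Delta\to0$.

The integrand in (7) vanishes when $W\le m$, and $\mathcal R_m\le\mathcal R_1$. By (4) it is enough to show that $\mathcal R_1-\mathcal R(f_t)\le Cr$.

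The logistic loss is 1-Lipschitz, and some $a$ has $\|\varphi_a-f_t\|_1\le\Delta$. Hence $\mathcal R_1-\mathcal R(f_t)\le\Delta\le Cr$.

For the squared loss, if $r>r_*$ then $\mathcal R_1-\mathcal R(f_t)\le\mathcal R(0)\le Cr$. If $r\le r_*$, then $\bar\psi\le C$, so $|f_t|\le C$. By (11), some $b$ has $|\varphi_b|\le C$ and $\|\varphi_b-f_t\|_1\le2\Delta/\zeta$. Then
$$\mathcal R(\varphi_b)-\mathcal R(f_t)=\Big\langle(\varphi_b-f_t)\Big(\frac{\varphi_b+f_t}2-\langle y\mid x\rangle\Big)\Big\rangle\le C\Delta\le Cr.\qquad\square$$

### C.2 Proof of Proposition 4.4

There are at most $B$ lineages. Each has $\psi_a(0)\le B^2$, and hence $\pi_a(0)\ge c$. Let $\sigma$ be the minimum of $\tau$ and the first time at which some $\pi_a\le\pi_a(0)/2$. Before $\sigma$ we have $e^{-\alpha\psi_a}\ge\pi_aZ\ge c$, so $\psi_a\le C$ and $r\le C$.

By (14) and (15), $\mathcal L|\pi-\pi(0)|^2\le C/n$. The probability that a share has halved by time $t\wedge\tau$ is thus at most $Ct/n$.

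Between events the energy does not increase. The chain rule holds for any choice of derivative at the kink, since $\dot u\cdot x=0$ at almost every time at which $u\cdot x=0$.

Up to $\sigma$, an event from $a$ to $b$ changes the energy by $(V_b-V_a)/n+O(n^{-2})$, because $0\le\partial_z^2\ell\le1$ and $\|\varphi_a\|_2,\|\varphi_b\|_2\le C$. The first-order terms have mean rate $-\alpha\sum_ap_a\tilde V_a^2\le0$. So $\mathcal L\mathcal E\le C/n$, and the martingale part of $\mathcal E$ has predictable quadratic variation at most $Ct/n$. Doob's inequality gives
$$\mathbb P\Big(\sup_{t'\le t\wedge\sigma}\mathcal E[\mu_{t'}]>\mathcal E[\mu_0]+\varepsilon\Big)\le\frac{Ct}{n\varepsilon^2}.$$

Outside this event $\sigma=\tau_B\le t$ is impossible, since at a finite $\tau_B$ the energy is at least $B^2/2>\mathcal E[\mu_0]+1$. Finally, $\mathbb P(\tau\neq\tau_B)\le Ce^{-cn}$ by Theorem 4.2. $\square$

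### C.3 Proof of Remark 4.5

Take $\zeta=e^{-\alpha B}$. Before $\tau$ we have $Z\ge\zeta$, $\bar\psi\le B$ and $r\le r_*:=2\alpha C_1B$. So (12) is trivial, and the bound on $\bar\psi$ used in C.1 is automatic.

The only other use of $\lambda>0$ was the lower bound $\langle|v_a|\rangle\ge c_1\psi_a$, which is needed only for $\psi_a>L$. Along the flow, $w^2-|u|^2$ is constant, so $(|w|-|u|)^2\le B$. For $\psi_a\ge B/2$ this gives $|w||u|\ge2\psi_a-B/2\ge\psi_a$. By (9), $\langle|v_a|\rangle\ge\eta\|\varphi_a\|_1\ge\eta^2\psi_a$. It suffices to enlarge $L$ so that $L\ge B/2$. $\square$

## Appendix D: Proofs for Section 5

### D.1 Proof of Proposition 5.1

The dissipation $\int(|\nabla V|^2+\alpha\tilde V^2)\,d\mu$ is weakly continuous. It is positive on the compact set $\{e_1\le\mathcal E\le e_2\}$, and hence bounded below there by a positive constant. The drift $\mathcal L\mathcal E$ equals minus the dissipation, up to $O(1/n)$. So $\mathcal L\mathcal E\le-c$ on this set for large $n$.

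For some constant $C_2$, events change the energy by at most $C_2/n$ and occur at rate at most $C_2n$. Apply Lemma A.4 to $Y=(\mathcal E-e_1)/C_2$, with $\rho=C_2$ and $\sigma$ the first time at which $\mathcal E\ge e_2$. This gives
$$\mathbb P(\sigma\le t)\le \frac{C_2nt}{\Psi\big(\kappa n(e_2-e_1)/C_2\big)}\le Cte^{-cn}.\qquad\square$$

### D.2 Proof of Theorem 5.2

We first show that a residual set of $F$ has the following property.

**(G)** *If $\mu$ has finitely many atoms, at least two, with rational masses, and $\nabla V=0$ at every atom, then $\tilde V\ne0$ at every atom.*

We use the multijet transversality theorem [GG73, Theorem II.4.13]. It states that, for any submanifold of the $j$-fold 1-jet bundle, the map
$$(\theta_1,\dots,\theta_j)\mapsto\big(\theta_b,F(\theta_b),dF(\theta_b)\big)_{b\le j},$$
defined on $j$-tuples of distinct points, is transverse to that submanifold for a residual set of $F$.

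Let $k=\dim D$. Fix $j\ge2$, positive rational masses $p_1,\dots,p_j$ and an index $a$. Consider the equations $\nabla V(\theta_b)=0$ for all $b$, together with $\tilde V(\theta_a)=0$. Since $1-p_a\ne0$, they express all the $dF(\theta_b)$ and the value $F(\theta_a)$ as smooth functions of the remaining coordinates. They therefore define a submanifold of codimension $jk+1$.

The domain of the map has dimension $jk$, so transversality means that the equations have no solution. Intersecting over the countably many choices of $j$, $p$ and $a$ gives (G).

Now assume (G), fix $\varepsilon>0$, and label the lineages by integers in $\{1,\dots,n\}$. Call it a *success* if a lineage dies or the support has diameter less than $\varepsilon$.

Start from any state with $W\ge3$ and follow the flow without events. This is a gradient flow on a compact manifold, so it accumulates at a critical point. If all positions coincide at that point, success occurs in finite time.

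Otherwise, merge any coinciding positions and apply (G). At some finite time all the $\tilde V_a$ are then nonzero, so two lineages $a<b$ have $\tilde V_a$ and $\tilde V_b$ of the same sign. Either $q_a^+>0$ or $q_b^->0$, and by (2) the transfer from $a$ to $b$ has positive rate. Make this transfer and repeat.

Each transfer increases the integer $\sum_aaN_a$, which is at most $n^2$. So a finite sequence of flow segments and transfers of positive rate leads to success.

The flow and the rates are continuous, and the rates are bounded. Letting the transfer times vary in small intervals, we see that success within a fixed time has probability bounded below on a neighborhood of the starting state. The states with $W\ge3$ form a finite union of compact manifolds. Hence there are $T,p>0$ such that, from every such state, success occurs within time $T$ with probability at least $p$.

By the Markov property and the conditional Borel–Cantelli lemma, successes occur at arbitrarily large times, almost surely on the event that $W(t)\ge3$ for all $t$. Only finitely many of them are extinctions. So $\liminf_{t\to\infty}\operatorname{diam}\operatorname{supp}\mu_t\le\varepsilon$ on this event. Letting $\varepsilon\to0$ along a sequence proves the dichotomy, and the bound on the energy follows from the continuity of $\mathcal E$. $\square$
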